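# SLOCC Equivalence of Tree Tensor Networks of Fixed Local Dimension in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two multipartite quantum states are SLOCC equivalent when a tensor product of invertible local maps takes one to the other. This relation is a standard way to classify entanglement, and it is the merging criterion behind Local Invertible Map Decision Diagrams (LIMDDs). Efficient tests have required special groups of maps, special states or genericity. We prove that, for every fixed local dimension, SLOCC equivalence is decidable in randomized polynomial time for all states given as tensor networks on a common tree, with entries in a fixed number field. This covers matrix product states, QMDDs and explicit amplitude vectors. For arbitrary complex entries, a deterministic algorithm describes all local maps between the two states using polynomially many exact algebraic operations. Both results hold for every fixed algebraic group of local maps. The main step converts a constraint on many parties into a constraint on at most two, while staying in representations of polynomial dimension.

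## 1 Introduction

Two pure states can be converted into each other by stochastic local operations and classical communication (SLOCC) exactly when they differ by an invertible linear map on each party [2]. The equivalence classes are known for three and four qubits [2, 3]. For many parties a list of classes is out of reach, and the natural goal is an algorithm that compares two given states. There are such algorithms for almost all qubit states [4] and for stabilizer states [5]. To our knowledge, none for arbitrary states was known to be polynomial even in the length of the amplitude vector.

Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman [1] made local equivalence the basis of a data structure. Their LIMDD merges nodes whose states differ by local maps from a group $G$, and $G=\mathrm{GL}_2$ gives SLOCC equivalence. For the Pauli group they compute the set of isomorphisms between two nodes, one level at a time, as a coset of a stabilizer group. They ask whether other groups admit efficient algorithms. Quist et al. [6] answer this for a family of groups generated by phase gates and bit flips. All these groups permute the computational basis up to scalars, so an isomorphism of two nodes induces isomorphisms of their children. General invertible maps do not.

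We show that a level-by-level computation of cosets nevertheless works for the full linear group. For fixed local dimension and entries in a fixed number field, **SLOCC equivalence of tensor networks on a common tree is in BPP** (Theorem 1). The bond dimension is part of the input, and nothing is assumed about genericity, injectivity or translation invariance. We deduce the same bound for local unitary equivalence, and an algorithm that compiles a matrix product state into a $G$-LIMDD without isomorphic nodes.

Three features make the linear group difficult. It preserves no inner product, so singular values and orthogonal projectors are unavailable. Its orbits need not be closed, so polynomial invariants do not separate them, and stabilizers can have unipotent parts. Finally, an isomorphism may only exist over a field of exponential degree.

Our algorithm replaces the children of a node by the Schmidt space of a subtree. At each tree vertex it has a coset of candidate maps, and it must select those that send one given subspace to another. It shrinks the coset repeatedly. The finite and diagonal parts of the group are treated by divide and conquer, and the unipotent part by linear algebra.

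The semisimple part needs the main new idea. A vector in a tensor product determines a proper subspace on about half of the factors. We show that a proper subspace either constrains a single factor or determines a new vector, whose highest weights are at most doubled. Alternating these steps ends with at most two factors and keeps all dimensions polynomial. The remaining problem has a bounded number of unknowns. To obtain a bound in bit operations, we run the whole computation modulo a random prime.

## 2 Preliminaries

Fix a local dimension $d$ and a Zariski-closed group $G\le\mathrm{GL}_d(\mathbb C)$. *Bounded* means bounded in terms of $d$ and $G$. States are nonzero vectors in $(\mathbb C^d)^{\otimes n}$. The $n$ tensor factors are called *sites* and are never permuted.

### 2.1 Local invertible maps and decision diagrams

Following [1], a *$G$-LIM* is an operator $\lambda g_1\otimes\dots\otimes g_n$ with $\lambda\ne0$ and $g_i\in G$. States related by a $G$-LIM are *$G$-isomorphic*. For $G=\mathrm{GL}_d$ this is SLOCC equivalence.

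For $d=2$, a *$G$-LIMDD* is a levelled acyclic graph whose edges carry $G$-LIMs or $0$. Its leaf denotes $1$. A node with edges labelled $A,B$ to nodes $v_0,v_1$ denotes $|0\rangle A|v_0\rangle+|1\rangle B|v_1\rangle$. The trivial group gives the Quantum Multi-valued Decision Diagram (QMDD).

### 2.2 Tree tensor networks

Take a rooted binary tree whose leaves are the sites. A *tree tensor network* assigns a list of vectors to each vertex. A leaf has the standard basis. Each vector at an inner vertex is a specified linear combination of tensor products of vectors at its two children. The root has one vector, the state.

Matrix product states (MPS) are a special case. A QMDD converts to an MPS of polynomial size [7], and so does an explicit amplitude vector.

Consider a list of states on one tree. For an inner vertex $w$, the *Schmidt space* $V_w$ is the span of all vectors obtained by contracting these states with linear forms on the sites outside the subtree of $w$. For a leaf put $V_w=\mathbb C^d$. If $w$ has children $l,r$, then
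$$V_w\subseteq V_l\otimes V_r .$$
The inclusion matrices are found by Gaussian elimination. An upward sweep makes the lists independent, and a downward sweep restricts them to the Schmidt spaces.

### 2.3 Model of computation and standard tools

An *exact operation* is a bit operation, a field operation or zero test in $\mathbb C$, or listing the roots of a monic polynomial of bounded degree. We use the following known results.

**Elimination.** A first-order formula over $\mathbb C$ in a bounded number of variables can be made quantifier-free with a number of field operations polynomial in its length and degrees [8]. If it defines a single point, univariate gcds then give that point. The formula may mention ranks of matrices of polynomials in these variables. Indeed, a rank is determined by the vanishing of coefficients of one characteristic polynomial with one auxiliary variable [9], and this polynomial can be interpolated.

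**Finite groups and lattices.** Schreier's lemma gives generators for a point stabilizer in time polynomial in the orbit size. Sifting reduces a generating set of a permutation group to polynomial size [10]. Hermite and Smith normal forms are computable in polynomial time [11].

**Linear groups** (see [12, 13]).

- A complex linear algebraic group is a semidirect product $L\ltimes U$ with $L$ reductive and $U$ unipotent. Representations of $L$ are completely reducible.
- (Goursat) A subalgebra of a sum of simple Lie algebras that projects onto every summand is a sum of diagonals. That is, the summands fall into classes, and those in one class are identified by isomorphisms. The corresponding subgroup of the adjoint group is its own normalizer.
- (Jordan) For each $N$ there is an $e$ such that $e$-th powers commute in every finite subgroup of $\mathrm{GL}_N(\mathbb C)$.
- (Dickson) On a complex matrix algebra, the kernel of the form $\operatorname{tr}(ab)$ is a nilpotent ideal.

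## 3 Deciding equivalence under local invertible maps

This section proves the following theorem, assuming a subroutine that Section 4 supplies. Section 3.1 gives a data structure for sets of isomorphisms, Section 3.2 the algorithm, and Section 3.3 two consequences.

**Theorem 1.** *Fix $d$ and a Zariski-closed group $G\le \mathrm{GL}_d(\mathbb C)$. Let $\psi_1,\dots,\psi_r$ and $\psi_1',\dots,\psi_r'$ be states in $(\mathbb C^d)^{\otimes n}$, given as tensor networks on a common tree. Consider the $G$-LIMs $g$ with $g\psi_j\propto\psi'_j$ for all $j$.*

1. *A deterministic algorithm decides whether there is such a $g$, and describes the set of all of them up to scalars, with polynomially many exact operations.*
2. *If $G$ and the tensor entries are defined over a fixed number field, the decision problem is in BPP.*

The degrees of the polynomials depend on $d$ and $G$. We call the unprimed data the *source* and the primed data the *target*.

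### 3.1 A data structure for sets of isomorphisms

Scalars are irrelevant, so we look for solutions in $\mathrm{SL}_d^n$. For each site we maintain a coset $Q_i\subseteq \mathrm{SL}_d$, defined by equations of bounded degree, that contains the $i$-th component of every solution. Initially $Q_i=\mathbb C^*G\cap\mathrm{SL}_d$.

Write $Q_i=q_iG_i$ with $G_i$ a group, and apply $q_i^{-1}$ to the target. We now search inside $\prod_i G_i$. Choose a decomposition $G_i=L_i\ltimes U_i$. Let $Z_i$ be the centre of the identity component $L_i^\circ$, and change basis on both sides so that $Z_i$ is diagonal. Let $\mathfrak l_i$ be the semisimple part of the Lie algebra of $L_i$. Projection to $L_i$ followed by conjugation gives a homomorphism
$$G_i\to\operatorname{Aut}(\mathfrak l_i),\qquad g\mapsto\bar g .$$
All these data have bounded size and take boundedly many operations to find (Appendix A). Let $\kappa\ge2$ bound $|L_i/L_i^\circ|$. We write $\mathbf L,\mathbf U,\mathbf Z$ for products over the sites under consideration, and $\Phi=\mathbf L/\mathbf L^\circ$.

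**Definition 2 (Standard coset).** A *standard coset* is a set $C=DU$ with the following properties.

- $D\subseteq\mathbf L$ is a left coset of a closed group $R$ with $R\cap\mathbf L^\circ=ST$. Here $T=R\cap\mathbf Z$, and $S$ is connected and semisimple.
- The Lie algebra $\mathfrak s$ of $S$ projects onto every simple ideal of every $\mathfrak l_i$.
- $U=\exp\mathfrak u$ is a closed subgroup of $\mathbf U$ normalized by $R$.

Thus $C$ is a coset of $H=RU$, and $R/ST$ embeds in $\Phi$. Each $G_i$ is standard, and so is a product of standard cosets on disjoint sites. Conjugation by $D$ gives the target versions $\mathfrak s',\mathfrak u',U'$.

We call the simple ideals of $\mathfrak s$ its *factors*. For a set $I$ of sites, $\mathfrak s_I$ is the sum of the factors that act nontrivially on $I$. It is $R$-invariant and projects injectively into $\bigoplus_{i\in I}\mathfrak l_i$.

**Packets.** We store $\mathfrak s$, $\mathfrak u$ and the lattice $\Lambda\subseteq\mathbb Z^{dn}$ of characters that are trivial on $T$. Individual elements of $D$ may involve radicals of very high order, so we only store cosets of $T$. Such a *packet* has the form
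$$\{xt:\ t\text{ diagonal},\ t^\ell=\gamma(\ell)\text{ for all }\ell\in\Lambda\}\subseteq x\mathbf Z .$$
Here $x\in\mathbf L$ is explicit, and the homomorphism $\gamma:\Lambda\to\mathbb C^*$ is given on a basis. We store one packet of $D$, and packets of $R$ that generate $R/ST$.

Conjugation by $x$ permutes the diagonal entries of $t\in\mathbf Z$, by a permutation that can be read from the support of $x$. So products and quotients of packets are computed by multiplying matrices and evaluating $\gamma$ by repeated squaring.

We can therefore run Schreier's lemma and sifting in $\Phi$ while carrying packets along. Suppose $R$ acts computably on a set, $ST$ acts trivially, and a point has an orbit of polynomial size. Then we can compute its stabilizer, and the partition of $D$ into cosets of that stabilizer, all in standard form.

**Modules.** A *module* is a representation $W$ of $H$ together with a space $W'$ and compatible isomorphisms $\rho(c):W\to W'$ for $c\in C$. All our modules are built by sums, tensor products, duals, submodules and quotients. The starting modules are the spaces $\mathbb C^d$ and the ideals $\mathfrak s_I$, on which $C$ acts through $D$. A submodule $X\subseteq W$ has target $X'=CX$.

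Let $\Pi_\mu$ be the projections onto the weight spaces of $T$ in $W$. The matrix $A_\mu=t^{-\mu}\rho(xt)\Pi_\mu$ is constant on a packet. Hence
$$\rho(xt)=\sum_\mu t^\mu A_\mu , \tag{1}$$
with at most $\dim W$ terms, whose monomials are linearly independent on the packet. We compute (1) along the construction of the module, merging exponents that agree modulo $\Lambda$ after each step. The actions of $\mathfrak s$ and $\mathfrak u$ are computed along the same construction.

Given these matrices, the following tasks are linear algebra:

- testing whether a subspace is $H$-invariant or a vector is $H$-fixed;
- finding the image of a $T$-invariant subspace under a packet;
- generating a submodule;
- finding an $R$-invariant complement of a submodule.

**Comparison rule.** Every construction on the source has a counterpart on the target. We reject if a property that every solution must preserve differs between the two sides. In particular, an $H$-invariant source object has the same image under all of $C$, and we reject if this image is not its counterpart. These checks are implicit below.

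### 3.2 The algorithm

Section 4 proves the following.

**Theorem 3 (Refine).** *Let $C$ be standard, let $W$ be a module, and let $E\subseteq W$ and $E'\subseteq W'$ be subspaces with $E$ not $H$-invariant. Put $\mathcal I=\{c\in C:cE=E'\}$. With polynomially many exact operations one can do one of the following.*

1. *Report correctly that $\mathcal I$ is empty.*
2. *Find a standard coset properly contained in $C$ that contains $\mathcal I$, possibly after moving the source by an element of $U$ and the target by an element of $U'$.*
3. *Find a site $i$ and a coset in $G_i$, of bounded degree and of dimension less than $\dim G_i$, that contains the $i$-th projection of $\mathcal I$.*

*If the weights of $W$ are represented by $0/1$ vectors, then $\Lambda$ is only enlarged by vectors with entries in $[-2,2]$.*

The procedure $\mathrm{Transport}(C,W,E,E')$ calls Refine until $E$ is $H$-invariant. It then returns $C$ if $CE=E'$, and rejects otherwise. On outcome 1 it rejects. On outcome 2 it continues with the smaller coset. On outcome 3 it expresses the new coset in the original coordinates, makes it the new $Q_i$, and restarts the following algorithm.

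> **Algorithm 1.**
> 1. Prepare each $Q_i$ as in Section 3.1, and set $C_i=G_i$ at the leaves.
> 2. For each inner vertex $w$ with children $l,r$, from the leaves upward, set $C_w=\mathrm{Transport}(C_l\times C_r,\ V_l\otimes V_r,\ V_w,\ V'_w)$.
> 3. For each $j$, replace $C_{\rm root}$ by $\mathrm{Transport}(C_{\rm root},V_{\rm root},\mathbb C\psi_j,\mathbb C\psi_j')$.
> 4. Return $C_{\rm root}$ and the coordinate changes made.

*Proof of Theorem 1.* Elements of $C_w$ map source Schmidt spaces to target Schmidt spaces at $w$ and at all its descendants. So the spaces passed to Transport are modules, and (1) can be evaluated along the tree. Every solution maps each $V_w$ to $V'_w$, so by induction its restriction lies in $C_w$. Thus rejections and restarts are sound, and step 3 leaves exactly the solutions.

Each restart lowers some $\dim Q_i$, so each site causes at most $d^2$ restarts. The degree of the new $Q_i$ depends only on $d$ and the degree of the old one (see Lemma 12). Hence the degrees stay bounded.

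The lattice $\Lambda$ is always generated by vectors with bounded entries. By Hadamard's inequality, the torsion subgroup of $\mathbb Z^{dn}/\Lambda$ has order $2^{O(n\log n)}$. So every $H$ that occurs has $2^{O(n\log n)}$ components and dimension $O(n)$. Passing to a proper closed subgroup lowers the dimension or at least halves the number of components. Each Transport therefore calls Refine $O(n^2\log n)$ times.

This proves part 1. Appendix B derives part 2. ∎

An explicit isomorphism is obtained from a packet by a Smith normal form and at most $dn$ radicals, whose orders have polynomially many bits.

### 3.3 Local unitary equivalence and merging LIMDD nodes

**Corollary 4.** *For fixed $d$ and entries in a fixed number field, local unitary equivalence is in BPP for pure states or density operators given as tensor networks on a common tree.*

*Proof.* Replace pure states by their normalized projectors. View operators as states on $2n$ sites, and apply Theorem 1 with $G=\mathrm{GL}_d$ to the lists $(\varrho,\mathbb I)$ and $(\varrho',\mathbb I)$. Preserving $\mathbb I$ and the trace forces a solution to read $g\varrho g^{-1}=\varrho'$ for a local invertible $g$. Taking adjoints shows that $g^\dagger g$ commutes with $\varrho$. Hence the local unitary $g(g^\dagger g)^{-1/2}$ also conjugates $\varrho$ to $\varrho'$. The converse is immediate. ∎

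**Corollary 5.** *Fix a Zariski-closed $G\le\mathrm{GL}_2(\mathbb C)$. A qubit MPS can be compiled into a $G$-LIMDD with no two $G$-isomorphic nodes. The number of exact operations and radical extractions is polynomial in the sizes of the input and output.*

*Proof.* Work from the root downward. Represent each node by a cofactor $(\langle x|\otimes\mathbb I)\psi$, which is an MPS no larger than the input. Compare each nonzero child with the representatives already on its level, using Theorem 1. If one is isomorphic to it, use an isomorphism as the edge label. Otherwise create a node. Zero children get the label $0$. ∎

## 4 The Refine subroutine

An *object* is a subspace or a vector in a module. A vector counts as invariant if it is fixed. To *make progress* is to reach one of the outcomes of Theorem 3. We may replace the current pair of objects by any pair that all solutions respect, provided the new source object is not $H$-invariant.

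One such replacement is *splitting* along a submodule $X$. Put $E_1=E\cap X$ and $E_2=(E+X)/X$, and let
$$\iota_E:\ E_2\cong E/E_1\hookrightarrow W/E_1 .$$
Then $cE=E'$ if and only if
$$cE_1=E_1',\qquad cE_2=E_2',\qquad c\,\iota_E\,c^{-1}=\iota_{E'} . \tag{2}$$
On a coset where the first two conditions hold, the third concerns a vector in the module $\operatorname{Hom}(E_2,W/E_1)$.

### 4.1 The finite and diagonal parts

This subsection adapts Luks's divide-and-conquer method [14, 15] to packets.

**Lemma 6.** *Let $R$ act projectively on a space $M$ of dimension $m\ge2$, with $S$ acting trivially and $T$ acting through a linear representation. One can compute a nonempty $R$-stable family $\mathcal Y$ of at most $\kappa^2$ nonzero $T$-invariant subspaces, each of dimension at most $m/2$.*

In our applications $M$ is a module or a tensor factor of one, so the action is available from (1).

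*Proof.* Let $R_j$ consist of the elements of $R$ that are trivial in the first $j$ factors of $\Phi$. These groups are normal in $R$, consecutive indices are at most $\kappa$, and the last group is $ST$.

Suppose $T$ has several weight spaces. Take the first $j$ for which $R_j$ is intransitive on them. If $j=0$, let $\mathcal Y$ consist of one orbit sum of least dimension. If $j>0$, then $R_j$ has between $2$ and $\kappa$ orbits, permuted transitively by $R$. Let $\mathcal Y$ consist of their sums.

Suppose $T$ acts by scalars. If all of $R$ does, take a coordinate line. Otherwise take the last $j$ for which $R_j$ does not. Its image in $\mathrm{PGL}(M)$ has order at most $\kappa$ and is normalized by $R$. Each nonidentity element of this image is diagonalizable, with between $2$ and $\kappa$ eigenspaces. Let $\mathcal Y$ consist of all these eigenspaces of dimension at most $m/2$. ∎

**Lemma 7.** *If $S$ and $U$ act trivially on $W$, then for any objects $o,o'$ the set $\{c\in C:co=o'\}$ is empty or standard. It can be computed with polynomially many exact operations.*

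*Proof.* It suffices to work in $D$. We recurse on $m=\dim W$, first for vectors and then for subspaces.

*Base case.* For $m\le1$, the only nontrivial problem is an equation $\rho(c)=z\ne0$, where $\rho(xt)=a\,t^\mu$. Let $N$ be the order of $\mu$ modulo $\Lambda$.

If $N$ is infinite, every packet contains solutions. If $N$ is finite, $T$ acts by all $N$-th roots of unity, so a packet contains solutions exactly when $\rho^N=z^N$ on it. The character $\rho^N$ factors through a subgroup of $\Phi$, so it takes at most $\kappa!$ values. Schreier's lemma gives the subcoset on which $\rho^N=z^N$.

In either case, add $\mu$ to $\Lambda$. Impose $\rho=z$ on the stored packet of the coset, and $\rho=1$ on the generating packets.

*Dividing along a submodule $X$.* For a vector, choose an invariant complement of $X$ and solve for the two components in succession. For a subspace, solve the three conditions of (2) in succession. Either way there are two calls of the same kind, with dimensions adding to $m$. For a subspace there is also one vector call, of dimension at most $m^2$.

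*Recursion.* Compute $\mathcal Y$. If its span is proper, divide along the span. Otherwise a largest $Y\in\mathcal Y$ satisfies $m/\kappa^2\le\dim Y\le m/2$. We then *branch*: partition $D$ into at most $\kappa^2$ cosets of the stabilizer of $Y$, and divide along $Y$ in each.

The nonempty results are cosets of one group $R^*$, the joint stabilizer of $Y$ and $o$. Their union is a coset of the stabilizer of $o$. This stabilizer is generated by $R^*$ and the quotients of the results' stored packets. It meets $\mathbf Z$ in the same group as $R^*$ does, because $T$ preserves $Y$. So the union is obtained in standard form.

*Cost.* Choose a constant $a\ge1$ with $2\kappa^2(1-\kappa^{-2})^a\le1$. A branching step makes at most $2\kappa^2$ calls of its own kind, each of dimension at most $(1-\kappa^{-2})m$. By induction, each of the two recursions has at most $m^a$ leaves and depth at most $m$. ∎

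### 4.2 The unipotent part

**Lemma 8.** *Given a vector $v$ that is not $H$-fixed, one can either make progress or replace $v$ by a vector that is $U$-fixed but not $H$-fixed.*

*Proof.* The submodules $\mathfrak u^jW$ descend from $W$ to $0$. Take the largest $j$ such that $v$ is $H$-fixed modulo $\mathfrak u^jW$, and pass to $W/\mathfrak u^{j+1}W$. Now $v$ is still not fixed, and $\mathfrak u$ annihilates $hv-v$ for every $h\in H$. For $\xi\in\mathfrak u$ it follows that
$$\exp(\xi)v=v+\xi v,\qquad h\xi v=(h\xi h^{-1})v .$$
Thus $X=\mathfrak uv$ is a submodule and $Uv=v+X$. The image of $v$ in $W/X$ is $U$-fixed. If it is not $H$-fixed, return it.

Otherwise $X\ne0$. By the comparison rule, $X'=\mathfrak u'v'$, and $cv\equiv v'$ modulo $X'$ for all $c\in C$. Choose an $R$-invariant complement $Y$ of $X$, and put $Y'=DY$. By solving linear systems, find $u\in U$ and $u'\in U'$ with $uv\in Y$ and $u'v'\in Y'$. Move source and target by these elements. Since $u'Cu^{-1}=C$, we may now assume $v\in Y$ and $v'\in Y'$.

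Every $c\in D$ then maps $v$ to $v'$. Consequently $c\exp(\xi)$ does so exactly when $\xi v=0$. The solution set is
$$D\exp\{\xi\in\mathfrak u:\xi v=0\}.$$
It is standard because $R$ fixes $v$, and smaller than $C$ because $X\ne0$. ∎

### 4.3 The semisimple part: from many factors to two

A *probe* $P=(Y,E)$ is a representation $Y$ of $\mathfrak s$ with a subspace $E$. For an ideal $\mathfrak a$ of $\mathfrak s$, let $\operatorname{End}_{\mathfrak a}Y$ be the algebra of operators commuting with $\mathfrak a$, and define
$$\mathfrak j(P,\mathfrak a)=\{\xi\in\mathfrak a:\ (\xi+b)E\subseteq E\text{ for some }b\in\operatorname{End}_{\mathfrak a}Y\}.$$
These are the infinitesimal motions in $\mathfrak a$ whose effect on $E$ can be undone by an arbitrary operator on the rest of the system. The set is a subalgebra, computable by linear algebra. It has two further properties.

- **(P1)** $\mathfrak j(P_1\oplus P_2,\mathfrak a)=\mathfrak j(P_1,\mathfrak a)\cap\mathfrak j(P_2,\mathfrak a)$. To see this, take the diagonal blocks of $b$.
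- **(P2)** If $\mathfrak j(P,\mathfrak a)\ne\mathfrak a$, the same holds for every larger ideal, since a larger ideal has a smaller commutant.

Call $P$ *useful* if $\mathfrak j(P,\mathfrak s_I)\ne\mathfrak s_I$ for some set $I$ of at most two sites. By (P2), it suffices that $\mathfrak j(P,\mathfrak a)\ne\mathfrak a$ for a sum $\mathfrak a$ of at most two factors.

For an isomorphism $\theta$ of Lie algebras, $\theta P$ denotes the same pair $(Y,E)$, with $\xi$ acting as $\theta^{-1}\xi$ did. Elements of $R$ and $C$ act on probes in this way. A *useful pair* consists of a useful probe $P$ for $\mathfrak s$ and a probe $P'$ for $\mathfrak s'$ such that $cP\cong P'$ for every solution $c$.

The next lemma takes the place of the orthogonal projector onto $E$.

**Lemma 9 (From subspaces to vectors).** *Let $P=(Y,E)$ be a probe, and let $\mathfrak a$ be an ideal that does not preserve $E$. Linear algebra yields one of the following.*

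- *(a) The conclusion that $\mathfrak j(P,\mathfrak a)\ne\mathfrak a$.*
- *(b) A proper nonzero subspace of $Y$ that is preserved by $\mathfrak a$ and by every factor that preserves $E$.*
- *(c) A nonzero vector in $\operatorname{Hom}(\mathfrak a,\operatorname{End}_{\mathfrak a}Y)$. This vector is not annihilated by $\mathfrak a$.*

*The construction commutes with isomorphisms of $(\mathfrak s,\mathfrak a,Y,E)$.*

*Proof.* Assume $\mathfrak j(P,\mathfrak a)=\mathfrak a$. Put
$$\mathcal A=\{b\in\operatorname{End}_{\mathfrak a}Y:bE\subseteq E\},$$
and let $\mathcal N$ be the kernel of the trace form on this algebra.

If $\mathcal N\neq0$, then $\mathcal NY$ is nonzero, and it is proper because $\mathcal N$ is nilpotent. It is preserved by $\mathfrak a$ and by $\mathcal A$. A factor outside $\mathfrak a$ that preserves $E$ acts by elements of $\mathcal A$. This gives (b).

Suppose $\mathcal N=0$. For $\xi\in\mathfrak a$, the operators $b\in\operatorname{End}_{\mathfrak a}Y$ with $(\xi+b)E\subseteq E$ form a translate of $\mathcal A$. Exactly one of them, $b_\xi$, is trace-orthogonal to $\mathcal A$. The map $\xi\mapsto b_\xi$ is linear, and it is nonzero because $\mathfrak a$ does not preserve $E$. Acting on it by $\eta\in\mathfrak a$ gives $\xi\mapsto-b_{[\eta,\xi]}$. Since $[\mathfrak a,\mathfrak a]=\mathfrak a$, this is nonzero for some $\eta$, which gives (c).

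No choices were made, so the last claim follows. ∎

**Lemma 10 (Halving).** *Let $V$ be a nontrivial irreducible representation of $\mathfrak s$, of dimension $m$. With polynomially many operations one can assign to each line $\ell\subset V$ a useful probe $F(\ell)$, on which only the factors acting on $V$ act. The assignment satisfies $F(s\ell)\cong sF(\ell)$ for $s\in S$.*

*Proof.* Write $V=V_1\otimes\dots\otimes V_k$, with one tensor factor for each factor of $\mathfrak s$ that acts nontrivially. Such factorizations, and decompositions into irreducibles, are computed from highest-weight vectors. We always fix them independently of $\ell$.

If $k\le2$, return $(V,\ell)$. The commutant of the acting factors consists of scalars, and $\ell$ is not invariant. So this probe is useful.

If $k\ge3$, write $V=V_A\otimes V_B$, where $A$ consists of the $\lfloor(k-1)/2\rfloor$ tensor factors of least dimension. Then $\dim V_A<\dim V_B$. The contractions of $\ell$ with $V_A^*$ therefore form a proper nonzero subspace $E\subset V_B$.

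Since $V_B$ is irreducible, some factor does not preserve $E$. Apply Lemma 9 with the first such factor $\mathfrak a$.

- In case (a), return $(V_B,E)$.
- In case (b), repeat with the new subspace. The number of factors preserving the subspace grows, so this happens at most $k$ times in a row.
- In case (c), we have a nonzero vector in $\mathfrak a^*\otimes\bigotimes_{b\in B\setminus\{\mathfrak a\}}\operatorname{End}V_b$. Decompose this representation into irreducibles. All are nontrivial because of the tensor factor $\mathfrak a^*$. Start a new round with the line spanned by the first nonzero component.

Each step commutes with the simply connected cover of $S$. So if $F(\ell)=(Y,E)$, then $F(s\ell)=(Y,sE)\cong sF(\ell)$.

It remains to bound the dimensions. A round leaves at most $|B|=\lfloor k/2\rfloor+1\le3k/4$ factors. Initially $k\le\log_2m$. Hence the sum of $|B|$ over all rounds is at most $3\log_2m$.

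For an irreducible representation $V_\lambda$ of one factor, put $h(\lambda)=\sum_{\alpha>0}\langle\lambda,\alpha^\vee\rangle$. Then
$$1+h(\lambda)\ \le\ \dim V_\lambda\ \le\ (1+h(\lambda))^{d^2}.$$
The lower bound comes from restriction to a principal $\mathfrak{sl}_2$. The upper bound comes from Weyl's dimension formula, which is a product of at most $d^2$ terms, each at most $1+h(\lambda)$.

A constituent $V_\nu$ of $\operatorname{End}V_\lambda$ has $\nu\le\lambda+\lambda^*$ in the dominance order, so $h(\nu)\le2h(\lambda)$. For $\lambda\ne0$, the representation $\mathfrak a^*\cong\mathfrak a$ is such a constituent. A round therefore multiplies $\prod_b(1+h(\lambda_b))$ by at most $2^{|B|}$. This product starts at most $m$, so it never exceeds $m^4$. Every round thus starts in dimension at most $m^{4d^2}$. ∎

We next extend this construction from $S$ to the whole group.

**Lemma 11.** *Let $W$ be spanned by $Hv$. Suppose $U$ acts trivially on $W$ and $S$ does not. Then a useful pair for $(v,v')$ can be computed with polynomially many exact operations.*

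*Proof.* Let $m=\dim W$, and choose an $S$-isotypic component $V\otimes M$ with $V$ irreducible and nontrivial. At most $\log_2m$ factors act on $V$. For each of them choose a site on which it acts. Let $K\le R$ consist of the elements whose components at these sites lie in $L_i^\circ$. Its index is at most $\kappa^{\log_2m}$.

Each element of $K$ acts on these factors by inner automorphisms, hence like some $s\in S$. It therefore preserves $V\otimes M$ and the sum of the other isotypic components. By Schur's lemma, it acts on $V\otimes M$ as $s\otimes b$. This gives a projective action of $K$ on $M^*$.

Apply Lemma 6 to $M^*$, choose a member of the family, pass to its stabilizer, and repeat inside that member. After at most $\log_2m$ steps we have a line in $M^*$, preserved by a subgroup $K_1\supseteq ST$ of index at most $\kappa^{3\log_2m}$ in $R$. Contraction with this line defines a surjection $p:W\to V$ with $K_1$-invariant kernel.

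For $r\in R$ and $c\in D$, define
$$P_r=r\,F(\mathbb C\,p(r^{-1}v)),\qquad P'_c=c\,F(\mathbb C\,p(c^{-1}v')),$$
using the zero probe when the vector vanishes. An element of $K_1$ acts like a single element of $S$ both on the lines of $V$ and on the factors acting on $V$. By Lemma 10, the isomorphism types of $P_r$ and $P_c'$ therefore depend only on $rK_1$ and $cK_1$. The lines involved are constant on packets, so (1) computes them. Put
$$P=\bigoplus_{r\in R/K_1}P_r,\qquad P'=\bigoplus_{c\in D/K_1}P'_c .$$
If $c\in D$ satisfies $cv=v'$, then $P'_{cr}=cP_r$ for all $r$. Hence $cP\cong P'$.

Since $Rv$ spans $W$, some $p(r^{-1}v)$ is nonzero. That summand is useful, because $r$ preserves each $\mathfrak s_I$. By (P1), $P$ is useful. ∎

### 4.4 A constraint on two sites yields progress

**Lemma 12.** *Given a useful pair $(P,P')$, one can make progress with polynomially many exact operations.*

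*Proof.* Find $I$ with $|I|\le2$ such that $\mathfrak j=\mathfrak j(P,\mathfrak a)$ is proper in $\mathfrak a=\mathfrak s_I$. Define $\mathfrak a'$ and $\mathfrak j'$ on the target in the same way. Every solution maps $\mathfrak j$ to $\mathfrak j'$.

**Case 1: $\mathfrak j$ projects onto every factor of $\mathfrak a$.** Then $\mathfrak j$ is a sum of diagonals. Such subalgebras fall into boundedly many $S$-conjugacy classes, because a class is determined by a partition of the factors and by isomorphisms modulo inner automorphisms. The group $R/ST$ permutes these classes. Use Schreier's lemma to find the subcoset of $D$ that maps the class of $\mathfrak j$ to that of $\mathfrak j'$. Reject if it is empty.

Now multiply its stored packets by elements of $S$, so that the coset packet maps $\mathfrak j$ to $\mathfrak j'$ and the generating packets preserve $\mathfrak j$. Each required inner automorphism of $\mathfrak a$ is unique if we make it trivial on the first factor of each diagonal. To lift it to $S$, write it as a product of boundedly many exponentials of root vectors. This is a system of bounded size.

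Let $S^*$ be the connected group whose Lie algebra is $\mathfrak j$ plus the factors outside $\mathfrak a$. By Goursat's lemma, the normalizer of $\mathfrak j$ in $ST$ is $S^*T$. So the adjusted packets, together with $S^*$, $T$ and $U$, give a standard form of $\{c\in C:c\,\mathfrak j=\mathfrak j'\}$. Its dimension is smaller than that of $C$, which is outcome 2.

**Case 2: $\mathfrak j$ does not project onto some factor.** Then its projection to $\mathfrak l_i$ is proper for some $i\in I$. Identify $\mathfrak a,\mathfrak a'$ with their images in $\bigoplus_{j\in I}\mathfrak l_j$, and restrict the probes to these ideals. A homomorphism of probes is an intertwiner that maps the first subspace into the second.

Let $\Omega$ be the set of $\theta\in\prod_{j\in I}\operatorname{Aut}(\mathfrak l_j)$ with $\theta\mathfrak a=\mathfrak a'$. Put
$$\Theta=\{\theta\in\Omega:\ \dim\operatorname{Hom}(\eta P,\theta P)=\dim\operatorname{Hom}(\eta P,P')\text{ for all }\eta\in\Omega\}.$$
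This set contains $(\bar c_j)_{j\in I}$ for every solution $c$. It is defined by rank conditions in boundedly many variables, so elimination applies. Reject if it is empty.

Otherwise $\Theta$ is a coset of a group $J$. Namely, inside the normalizer of $\mathfrak a$, the group $J$ is the stabilizer of the function $\eta\mapsto\dim\operatorname{Hom}(\eta P,P)$ under left translation. It is constructible, hence closed.

*The Lie algebra of $J$ lies in $\mathfrak j$.* It lies in $\mathfrak a$, since $\mathfrak a$ is its own normalizer. Let $\theta_z=\exp(z\operatorname{ad}\xi)$ be a one-parameter subgroup of $J$. The spaces $\operatorname{Hom}(P,\theta_zP)$ have constant dimension. So near $z=0$ the identity extends to an analytic family $h_z\in\operatorname{Hom}(P,\theta_zP)$. Its derivative $\dot h$ at $0$ preserves the subspace of $P$, and $\xi+\dot h$ commutes with $\mathfrak a$. Taking $b=-(\xi+\dot h)$ shows that $\xi\in\mathfrak j$.

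Consequently, the projection $\Theta_i$ of $\Theta$ to site $i$ is a coset of a group $J_i$ whose Lie algebra $\mathfrak k$ is proper in $\mathfrak l_i$. The degree of $J_i$ need not be bounded, so we enlarge it.

*Some polynomial of bounded degree $e$ vanishes on $J_i$ but not on all inner automorphisms of $\mathfrak l_i$.* If $\mathfrak k$ is not an ideal, use the linear condition $\theta\mathfrak k\subseteq\mathfrak k$. If it is an ideal, then $J_i$ acts on the complementary ideal $\mathfrak m\neq0$ through a finite group. Take $e$ from Jordan's theorem. One possibility is that $\theta^e=1$ on $\mathfrak m$ for all $\theta\in J_i$. The other is that some $e$-th power $y$ is nontrivial on $\mathfrak m$, and $\theta^ey=y\theta^e$ there for all $\theta\in J_i$. Neither identity holds on the adjoint group of $\mathfrak m$, because its $e$-th powers are dense and its centralizer in $\operatorname{Aut}(\mathfrak m)$ is trivial.

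Put $\pi(\theta)=(1\oplus\theta)^{\otimes e}$. The space $\operatorname{span}\pi(\Theta_i)$ lies in a space of bounded dimension, so elimination computes its reduced echelon basis. Define
$$Q=\{g\in G_i:\ \pi(\bar g)\in\operatorname{span}\pi(\Theta_i)\}.$$
This set has equations of bounded degree and contains the $i$-th component of every solution. Since $\operatorname{span}\pi(J_i)$ is a unital algebra, $Q$ is empty or a coset of the group
$$\{g\in G_i:\pi(\bar g)\in\operatorname{span}\pi(J_i)\}.$$
By the preceding paragraph, this group does not contain $G_i^\circ$. We have reached outcome 1 or 3. ∎

### 4.5 Putting the parts together

*Proof of Theorem 3.* Splitting along a proper nonzero submodule replaces $E$ by the first object in (2) that is not $H$-invariant. This is a subspace of a smaller module, or a vector. While the current object is a subspace, do the following.

1. If $\mathfrak uW\ne0$, split along $\mathfrak uW$.
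2. Otherwise, if $E$ is $S$-invariant, replace it by $\{b\in\operatorname{End}_{\mathfrak s}W:bW\subseteq E\}$. By complete reducibility this subspace determines $E$. Both $S$ and $U$ act trivially on $\operatorname{End}_{\mathfrak s}W$, so Lemma 7 makes progress.
3. Otherwise, choose a site $i$ such that $\mathfrak a=\mathfrak s_{\{i\}}$ does not preserve $E$, and apply Lemma 9.
   - In case (a), $(W,E)$ and $(W',E')$ form a useful pair. Apply Lemma 12.
   - In case (b), split along the new subspace if it is $H$-invariant. Otherwise replace $E$ by it.
   - In case (c), pass to the new vector.

Each repetition lowers $\dim W$, or keeps $W$ and raises the number of factors that preserve $E$. So after polynomially many steps we have made progress or reached a vector $v$ that is not $H$-fixed.

By Lemma 8 we may assume that $v$ is $U$-fixed. Replace $W$ by the span of $Hv$, on which $U$ acts trivially. If $S$ also acts trivially, Lemma 7 makes progress. Otherwise Lemmas 11 and 12 do.

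Only the base case of Lemma 7 enlarges $\Lambda$, by a weight of its module. That module arises from the original $W$ through at most two nested Hom constructions, and $T$ acts trivially on $\mathfrak s$. This gives the stated bound on the entries. ∎

## 5 Related work

Kraus [16] gave a criterion for local unitary equivalence of pure qubit states. Oeding and Tan [4] compute SLOCC normal forms for almost all qubit states. They use equivariant maps to one or two sites, an idea that goes back to reduced density matrices. Such maps can be uninformative on special states. Lemma 10 supplies a two-site object in every case, at the price of choosing the construction adaptively.

Gour and Wallach [17] study SLOCC classes through polynomial invariants, which cannot distinguish orbits whose closures meet. Hebenstreit et al. [18] study local symmetries and SLOCC classes of translation-invariant MPS.

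For graph states, Zhang [5] improved the quasi-polynomial algorithm of Claudet and Perdrix [19] to polynomial time, and [20] treats stabilizer codes. These results are incomparable with ours, since stabilizer states can need exponential bond dimension. If the local dimension is part of the input, three parties already give the tensor isomorphism problem [21], for which no polynomial-time algorithm is known.

Several of our ingredients have earlier sources. Computing cosets of isomorphisms level by level comes from [1]. Lemma 7 combines Luks's recursions [14, 15] with the lattice treatment of torus orbits found in [22]. Lie algebras of derivations are used for tensor isomorphism in [23]. Replacing a group by an overgroup of bounded degree follows Hrushovski [24]. Simulating exact arithmetic modulo a random prime goes back to Schönhage [25], and Koiran [26] uses reduction modulo primes for algebraic numbers.

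## 6 Discussion

We have shown that, for fixed local dimension, exact SLOCC equivalence is tractable for states with small tensor networks on a common tree. In particular, the isomorphism problem that motivates LIMDDs can be solved for every algebraic label group when the states are given as MPS or QMDDs.

The exponents in our bounds are large, and we do not claim a practical algorithm or a test for approximate equivalence. Corollary 5 merges all isomorphic nodes, but it neither selects canonical labels nor claims minimum size. For groups that mix basis states, minimization is a non-local problem [6].

Two questions remain natural. One is whether the randomness in Theorem 1 can be removed. The other is whether the theorem extends to inputs given as Pauli-LIMDDs, which would include stabilizer states. Their Schmidt spaces can have exponential dimension, so they would need a compressed form of our modules.

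## Appendix A. Cosets of bounded degree can be analysed in bounded time

**Lemma 13.** *Let a coset $Q_i\subseteq\mathrm{SL}_d$ be given by linearly independent equations of bounded degree. Boundedly many exact operations yield the following data, all of bounded size:*

- *$q_i$, $L_i$, the Lie algebra of $U_i$, and representatives of $L_i/L_i^\circ$;*
- *a basis diagonalizing $Z_i$, and the lattice defining $Z_i$;*
- *the simple ideals of $\mathfrak l_i$, with Chevalley generators;*
- *polynomials for the map $g\mapsto\bar g$.*

*Proof.* The data exist for each coset. Fix a bound $b$ on their degrees, numbers of components and lattice entries. Their validity is then a first-order condition on their coefficients and those of $Q_i$. Here we use that radicals and irreducible components are definable in families of bounded degree [27].

So the inputs that admit data within the bound $b$ form a constructible set. As $b$ grows, these sets exhaust the constructible set of all inputs that define cosets. Since $\mathbb C$ is uncountable, a countable cover of a constructible set by constructible sets has a finite subcover. Thus one $b$ works for all inputs.

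We are left with finitely many fixed formulas. Solve them one coordinate at a time by elimination. The admissible values of the next coordinate form either a finite set of roots of a polynomial of bounded degree, or the complement of such a set. In the second case, one of boundedly many integers is admissible. ∎

## Appendix B. From exact operations to bit operations

We prove part 2 of Theorem 1. Let $k$ be the number field. The plan is to run Algorithm 1 over a finite field, so we first control the degree of that field.

### B.1 Keeping the field extensions small

Let $\sigma$ be any automorphism of $\mathbb C$ that fixes $k$, and let $F_e$ be the field of algebraic numbers fixed by $\sigma^e$. Say that a set is *over $F_e$* if it is stable under $\sigma^e$.

We store subspaces in reduced echelon form, and read particular solutions of linear systems from that form. Their entries then lie in $F_e$ whenever the subspace or solution set is over $F_e$. Let $\delta$ bound the degrees in root extractions. The roots of such a polynomial over $F_e$ lie in $F_{e\delta!}$, because $\sigma^e$ permutes them.

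There is thus a bounded $e_0$ such that Lemma 13 returns data in $F_{e_0}$ whenever $Q_i$ is given over $F_1$. There is also a bounded multiple $e_1$ of $e_0$ such that the lifts in Case 1 of Lemma 12 lie in $F_{e_1}$ whenever the inner automorphisms are over $F_{e_0}$.

Allow the operation $z\mapsto\sigma(z)$, and modify the algorithm in two places.

- **(M1)** Before using Lemma 12, replace $P$ and $P'$ by the direct sums of their conjugates under $\sigma^{e_0}$, taken over a common period.
- **(M2)** Before a restart, replace the new $Q_i$ by the intersection of its conjugates under $\sigma$. Reject if the intersection is empty.

The global solution set is over $F_1$, so (M2) is sound. It yields a coset with equations over $F_1$ and the same degree bound.

We claim that the following holds between calls to Refine. The sets $D$ and $U$, the modules, and the objects are over $F_{e_0}$. Each stored $x$ has entries in $F_{e_1}$, and its action on each $\mathfrak l_i$ is over $F_{e_0}$. The packet constants then lie in $F_{e_1}$, because they are determined by $D\cap x\mathbf Z$.

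The replacements in Section 4.5 and Lemma 8 preserve this claim. They only use canonical subspaces and linear systems whose solution sets are over $F_{e_0}$. The solution set of the current pair is therefore over $F_{e_0}$, which makes (M1) sound. By (P1), the subalgebras $\mathfrak j,\mathfrak j'$ are then over $F_{e_0}$. So are the uniquely determined inner automorphisms in Case 1 of Lemma 12. Finally, Lemma 7 returns an exact solution set, and its matrices $x$ are products of old ones and their inverses. This proves the claim.

Larger fields occur only temporarily. Consider a call in Lemma 7 whose input is over $F_e$, with $e_1\mid e$. Its output is over $F_e$. So is the span of $\mathcal Y$, because weight spaces are over $F_e$ and the family of eigenspaces involves no choice. Individual members of $\mathcal Y$ are over $F_{e\delta!}$. Hence the field passed to recursive calls grows only at branching steps. These nest $O(\log m)$ deep, since each reduces the dimension by a constant factor.

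Lemma 11 likewise uses at most $\log_2m$ nested root extractions, and Lemma 10 uses none. So if $N$ is the input length, all values lie in one field $F_e$ with
$$e=e_1(\delta!)^{O(\log N)}=N^{O(1)}.$$
In particular, (M1) and (M2) have polynomial cost. The modified algorithm is correct and takes at most $t=N^{O(1)}$ steps, for every $\sigma$ and every order in which roots are listed.

### B.2 Reduction modulo a random prime

Take all values in a run, together with their at most $e$ conjugates under $\sigma$. They are obtained from the input by a sequence of at most $te$ field operations and choices of a root of degree at most $\delta$. There are only $2^{N^{O(1)}}$ such sequences, over all $\sigma$ and all runs.

Each step increases the degree of the generated field, and the maximum of one plus the logarithmic height, by at most a bounded factor. So every value has degree and logarithmic height at most $2^{N^{O(1)}}$.

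A nonzero algebraic number of degree $\Delta$ and logarithmic height $h$ is a unit at all primes above $p$, unless $p$ divides the leading or constant coefficient of its minimal integer polynomial. Both coefficients are at most $\exp(\Delta h)$ in absolute value. It follows that, for all but $2^{N^{O(1)}}$ primes $p$, every nonzero value in every run is a unit above $p$. A random prime with a sufficiently large polynomial number of bits has this property with probability at least $9/10$.

Fix such a $p$ and a prime $\mathfrak P$ of $\overline{\mathbb Q}$ above it. Let $\mathbb F_q$ be the residue field of $k$. Choose $\sigma$ to extend a Frobenius element at $\mathfrak P$ over $k$. Reduction modulo $\mathfrak P$ then has four properties.

- It sends all values of a run into $\mathbb F_{q^e}$.
- It preserves field operations and the outcomes of zero tests.
- It turns $\sigma$ into $z\mapsto z^q$.
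- It maps the roots of a monic polynomial onto the roots of its reduction, with multiplicity. So every ordering of the reduced roots comes from an ordering of the true roots.

We construct $\mathbb F_{q^e}$ and run the modified algorithm there, using randomized root finding [28] and a polynomial cutoff. For a good prime, every completed run is the reduction of a valid run over $\mathbb C$, and gives the same answer. Elements of $\mathbb F_{q^e}$ have polynomially many bits. Choosing the cutoff so that the randomized subroutines fail with probability at most $1/10$ gives a BPP algorithm. ∎
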